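# A Short Proof of the Likelihood Cross-Validation Rate for an Ordered Discrete Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Racine, Li and Yan (2017) that likelihood cross-validation selects a smoothing parameter of order $O_p(n^{-1})$ for their ordered kernel. As in that theorem, the data are i.i.d. from a non-uniform distribution on a finite set of integers with minimum spacing one, and the selected parameter is assumed to tend to zero. The proof uses one identity for the cell counts, the law of large numbers, and the expansion of $\log(1+u)$. It covers every non-uniform distribution on consecutive integers. When the support has gaps, it requires that some two points at distance one have different probabilities. This requirement is absent from the original statement, and we show that the conclusion is false whenever it fails. The theorem is thus proved in exactly the cases in which it is true.

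## 1 Introduction

When a probability mass function on an ordered finite set is estimated by kernel smoothing, the smoothing parameter $\lambda$ is usually chosen from the data, and its order determines how far the estimate moves from the sample proportions. Racine, Li and Yan (2017), henceforth RLY, introduced a kernel that accommodates gaps in the support. Their main result, Theorem 4.1, states that the likelihood cross-validation (LCV) choice of $\lambda$ is $O_p(n^{-1})$, provided that it tends to zero and the distribution is not uniform. Their proof expands the LCV criterion about the true probabilities, which leads to Hoeffding decompositions of U-statistics of orders two and three. It is written for supports of consecutive integers, with the general case described as similar.

We instead compare the criterion with its own value at $\lambda=0$. Smoothing moves mass between cells and preserves the total, so the part of the linear term that grows with $n$ cancels exactly in each sample. What remains is a gain of order $\lambda$ and a loss of order $n\lambda^2$, and the rate follows. No U-statistic, variance calculation or central limit theorem is needed. The whole proof is Section 7.1.

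The coefficient of $n\lambda^2$ is positive precisely when two support points at distance one have different probabilities. On consecutive integers this is the same as non-uniformity. On a support with gaps it is stronger, and there the statement in RLY needs correcting. For example, with support $\{0,1,3\}$ and probabilities $(1/4,1/4,1/2)$, the LCV parameter is of exact order $n^{-1/3}$. Three supplementary propositions, none of which is used in the main proof, establish this correction and a multivariate version of the theorem.

## 2 Background

Kernel smoothing of categorical data with a likelihood-based choice of $\lambda$ goes back to Aitchison and Aitken (1976). Cross-validation for cell probabilities was studied by Stone (1974), Bowman (1980), Hall (1981), and Bowman et al. (1984), among others. In particular, Bowman (1980) treats consistency, and Hall (1981) shows that the likelihood method can be erratic when cells are empty or nearly so. Writing the criterion in terms of cell counts is standard in this literature, and we claim no novelty for it. Ouyang et al. (2006) obtain the $n^{-1}$ rate for least squares cross-validation with non-uniform categorical data. More recently, Dæhlen et al. (2026) develop a general theory of tuned estimators, whose basic expansion has an $o_p(n^{-1/2})$ remainder and so does not resolve the scale considered here.

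The closest work is RLY, whose proof is the only one we know of for the present kernel. Our references are to the 2017 working paper; we have not compared its text with the journal version, Racine et al. (2020). We share with RLY the second-order expansion of the logarithm, but centre it at the leave-one-out frequencies. Comparing a criterion at its optimizer with its value at a reference point is the familiar "basic inequality" of M-estimation (van de Geer (2000)). The rescaling argument in Section 7.2 is also standard (van der Vaart and Wellner (1996), Section 3.2). No result from these sources is invoked in our proofs.

## 3 The Kernel and the Cross-Validation Criterion

We adopt the setting of RLY. The support $\mathcal D$ consists of $c\ge2$ integers, the smallest distance between which is one. The observations $X_1,\dots,X_n$ are i.i.d. with probability function $p$, where $p(x)>0$ for each $x\in\mathcal D$. Sums over $x$ and $z$ run over $\mathcal D$. We write $z\sim x$ when $|z-x|=1$, and let $b_x$ be the number of $z\in\mathcal D$ with $z\sim x$.

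For $\lambda\in[0,1]$, with $0^0=1$, the kernel and the estimator are

$$
l(z,x,\lambda)=\frac{\lambda^{|z-x|}}{\Lambda_z(\lambda)},\qquad \Lambda_z(\lambda)=\sum_x\lambda^{|z-x|},\qquad \hat p(x)=\frac1n\sum_{i=1}^n l(X_i,x,\lambda).
$$

Two properties follow directly from the definition. The first is

$$
\sum_x l(z,x,\lambda)=1. \tag{1}
$$

The second, which comes from $\Lambda_z(\lambda)=1+b_z\lambda+O(\lambda^2)$, is

$$
l(x,x,\lambda)=1-b_x\lambda+O(\lambda^2),\qquad l(z,x,\lambda)=\lambda\,\mathbf 1(z\sim x)+O(\lambda^2)\quad(z\ne x). \tag{2}
$$

The LCV criterion is

$$
CV(\lambda)=\sum_{i=1}^n\log\hat p_{-i}(X_i),\qquad \hat p_{-i}(X_i)=\frac1n\sum_{j\ne i}l(X_j,X_i,\lambda).
$$

Let $N_x$ be the number of observations equal to $x$. By the law of large numbers $N_x/n\to_p p(x)$, so the event that every $N_x\ge2$ has probability tending to one. We work on this event throughout. On it, $CV$ is finite and continuous on $[0,1]$, and $\hat\lambda_{LCV}$ denotes any measurable choice of maximizer.

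## 4 The Order of the Data-Driven Smoothing Parameter

### 4.1 The $n^{-1}$ Rate

The relevant form of non-uniformity is

$$
p(x)\ne p(x+1)\quad\text{for some }x\text{ with }x,\,x+1\in\mathcal D. \tag{N}
$$

If $\mathcal D$ consists of consecutive integers, (N) says exactly that $p$ is not uniform.

**Theorem 4.1.** *Assume (N). Let $\hat\lambda\in[0,1]$ satisfy $CV(\hat\lambda)\ge CV(0)$ and $\hat\lambda=o_p(1)$. Then*

$$
\hat\lambda=O_p(n^{-1}).
$$

*In particular, under (N), $\hat\lambda_{LCV}=o_p(1)$ implies $\hat\lambda_{LCV}=O_p(n^{-1})$.*

See Section 7.1 for the proof.

**Remark.** The assumption "$\lambda\to0$" in RLY may mean that the global maximizer tends to zero, or that the search is confined to $[0,\delta_n]$ with $\delta_n\to0$. Theorem 4.1 covers both readings.

### 4.2 Necessity of Condition (N)

Put $w_z=p(z)/\Lambda_z(\lambda)$. For fixed $\lambda$, the relative bias of $\hat p(x)$ is

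$$
\beta_x(\lambda)=\sum_z\frac{p(z)}{p(x)}\,l(z,x,\lambda)-1=\frac1{p(x)}\sum_z\lambda^{|z-x|}(w_z-w_x). \tag{3}
$$

Each $\beta_x$ is a rational function with no pole in $[0,1]$, and $\beta_x(0)=0$. If $p$ is not uniform, the values $\beta_x(1)=1/(cp(x))-1$ are not all zero. There is then a unique integer $m\ge1$ such that

$$
\beta_x(\lambda)=\gamma_x\lambda^m+O(\lambda^{m+1})\quad\text{for all }x,\qquad\text{with some }\gamma_x\ne0. \tag{4}
$$

Define the positive constants

$$
A=\sum_x\sum_{z\sim x}\frac{p(z)}{p(x)},\qquad B=\sum_x p(x)\gamma_x^2 .
$$

**Proposition 4.1.** *Suppose that $p$ is not uniform and $\hat\lambda_{LCV}=o_p(1)$. Then*

$$
n\hat\lambda_{LCV}^{\,2m-1}\to_p\frac{A}{mB}.
$$

*Moreover, $m=1$ if and only if (N) holds. Hence $n\hat\lambda_{LCV}\to_p A/B$ under (N), and $n\hat\lambda_{LCV}\to_p\infty$ otherwise.*

Under the hypotheses of RLY, therefore, their conclusion holds if and only if (N) does. To exhibit a case in which it fails, we need a way of checking that $\hat\lambda_{LCV}=o_p(1)$.

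**Proposition 4.2.** *Suppose that there is no $\lambda\in(0,1]$ for which $p(x)$ is proportional, as a function of $x$, to $\Lambda_x(\lambda)$. Then $\hat\lambda_{LCV}=o_p(1)$.*

Both propositions are proved in Section 7.2.

**Example.** Let $\mathcal D=\{0,1,3\}$ and $p=(1/4,1/4,1/2)$. Here $\Lambda_0=1+\lambda+\lambda^3$ and $\Lambda_1=1+\lambda+\lambda^2$. On $(0,1]$ these agree only at $\lambda=1$, where $\Lambda_x$ is constant in $x$ and $p$ is not. Proposition 4.2 therefore gives $\hat\lambda_{LCV}=o_p(1)$.

Next, $w_0-w_1=O(\lambda^2)$ and $w_3-w_1=1/4+O(\lambda)$. Equation (3) then gives $m=2$ and $(\gamma_0,\gamma_1,\gamma_3)=(0,1,-1/2)$. Thus $A=2$, $B=3/8$, and

$$
n\hat\lambda_{LCV}^{\,3}\to_p 8/3 .
$$

All the hypotheses of RLY's Theorem 4.1 hold, but $\hat\lambda_{LCV}$ is not $O_p(n^{-1})$. The same is true if the search is confined to $[0,n^{-1/4}]$, because that interval contains $\hat\lambda_{LCV}$ with probability tending to one.

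## 5 The Multivariate Case

Let $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_r$, with each factor as in Section 3, and let $p$ be positive on $\mathcal D$. For $\lambda\in[0,1]^r$, define $CV(\lambda)$ using the product kernel $L(z,x,\lambda)=\prod_s l(z_s,x_s,\lambda_s)$. Write $e_s$ for the $s$th unit vector.

**Proposition 5.1.** *Suppose that for each $s$ there are $x,\,x+e_s\in\mathcal D$ with $p(x)\ne p(x+e_s)$. If $CV(\hat\lambda)\ge CV(0)$ and $\hat\lambda=o_p(1)$, then $\hat\lambda_s=O_p(n^{-1})$ for $s=1,\dots,r$.*

This is Proposition 6.1 of RLY, stated there without proof, with the corresponding correction for gaps. We prove it in Section 7.3.

## 6 Summary

For a non-uniform distribution whose LCV parameter tends to zero, the $O_p(n^{-1})$ rate holds exactly when two support points at distance one have different probabilities. This condition is automatic on consecutive integers. The rate follows from conservation of mass and a comparison with the unsmoothed estimator.

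## 7 Appendix: Proofs of the Main Results

### 7.1 Proof of Theorem 4.1

*Proof.* Define

$$
v_x(\lambda)=\sum_{z\ne x}\frac{N_z}{N_x-1}\,l(z,x,\lambda),\qquad u_x(\lambda)=v_x(\lambda)-\bigl(1-l(x,x,\lambda)\bigr).
$$

If $X_i=x$, then $n\hat p_{-i}(X_i)=(N_x-1)(1+u_x)$. Since $u_x(0)=0$, we have $CV(\lambda)-CV(0)=\sum_xN_x\log(1+u_x)$.

By Equation (1), the mass entering the cells equals the mass leaving them:

$$
\sum_x(N_x-1)v_x=\sum_zN_z\sum_{x\ne z}l(z,x,\lambda)=\sum_zN_z\bigl(1-l(z,z,\lambda)\bigr).
$$

Rearranged, this says $\sum_xN_xu_x=\sum_xv_x$. With $\phi(u)=u-\log(1+u)$, we obtain the exact identity

$$
CV(\lambda)-CV(0)=\sum_xv_x-\sum_xN_x\,\phi(u_x). \tag{5}
$$

Now take $\lambda=\hat\lambda=o_p(1)$. Equation (2) and $N_x/n\to_pp(x)$ give

$$
v_x=\hat\lambda\,O_p(1),\qquad u_x=\hat\lambda\bigl(g_x+o_p(1)\bigr),\qquad\text{where}\quad g_x=\sum_{z\sim x}\left(\frac{p(z)}{p(x)}-1\right).
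$$

Since $\phi(u)=u^2/2+O(|u|^3)$ near zero, Equation (5) and $CV(\hat\lambda)\ge CV(0)$ yield

$$
n\hat\lambda^2\left(\frac12\sum_xp(x)g_x^2+o_p(1)\right)\le\hat\lambda\,O_p(1). \tag{6}
$$

Let $x$ be the smallest point for which (N) holds. Either $x-1\notin\mathcal D$ or $p(x-1)=p(x)$, so $g_x=p(x+1)/p(x)-1\ne0$. The sum in Equation (6) is therefore a positive constant. Dividing by $\hat\lambda$ when it is nonzero gives $n\hat\lambda=O_p(1)$. $\square$

### 7.2 Proofs of Propositions 4.1 and 4.2

The supplementary results use two elementary bounds, collected in Lemma 7.1 below.

*Proof of Proposition 4.1.* By Equations (2) and (3), $\beta_x(\lambda)=g_x\lambda+O(\lambda^2)$. We have just seen that some $g_x\ne0$ under (N). If (N) fails, every term of every $g_x$ is zero. So $m=1$ if and only if (N) holds.

Write $\hat\lambda=\hat\lambda_{LCV}$ and $h=n^{-1/(2m-1)}$. Since $\hat\lambda\le\hat\lambda^{1/2}$, the two parts of Lemma 7.1 give $\beta_x(\hat\lambda)=(\hat\lambda/n)^{1/2}O_p(1)$. Choosing $x$ with $\gamma_x\ne0$ in Equation (4), we find $\hat\lambda^{2m}=(\hat\lambda/n)O_p(1)$. Hence $\hat t=\hat\lambda/h$ is $O_p(1)$.

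Fix $T<\infty$, and note that $hn^{-1/2}=h^{m+1/2}$. Equations (2) and (4) and Lemma 7.1(i) show that, uniformly in $t\in[0,T]$,

$$
\sum_xv_x(th)=h\bigl(At+o_p(1)\bigr),\qquad u_x(th)=h^m\bigl(\gamma_xt^m+o_p(1)\bigr).
$$

Substituting in Equation (5) and using $nh^{2m}=h$, we obtain, again uniformly,

$$
\frac{CV(th)-CV(0)}{h}=f(t)+o_p(1),\qquad f(t)=At-\frac B2\,t^{2m}.
$$

On $[0,\infty)$, the function $f$ increases strictly up to $t_*=(A/(mB))^{1/(2m-1)}$ and decreases strictly thereafter. Because $\hat t=O_p(1)$ and $CV(\hat th)\ge CV(t_*h)$ for large $n$, we have $f(\hat t)\ge f(t_*)-o_p(1)$. This forces $\hat t\to_pt_*$, which is the stated limit. If $m\ge2$, then $nh\to\infty$, and so $n\hat\lambda=nh\hat t\to_p\infty$. $\square$

*Proof of Proposition 4.2.* Fix $\lambda\in(0,1]$. By assumption $w_x$ is not constant in $x$, so Equation (3) gives $\beta_x(\lambda)<0$ at any $x$ that maximizes $w_x$. Since $\phi\ge0$, with equality only at zero, the continuous function

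$$
Q(\lambda)=\sum_xp(x)\,\phi(\beta_x(\lambda))
$$

is positive on $(0,1]$.

Both $1+u_x$ and $1+\beta_x$ are at least $l(x,x,\lambda)\ge1/c$, and $\phi$ is Lipschitz on $[1/c-1,\infty)$. Also $\sup_\lambda v_x(\lambda)=O_p(1)$. Equation (5) and Lemma 7.1(i) therefore give

$$
\sup_{0\le\lambda\le1}\left|\frac{CV(\lambda)-CV(0)}n+Q(\lambda)\right|\to_p0 .
$$

For each $\varepsilon\in(0,1)$, $Q$ has a positive minimum on $[\varepsilon,1]$. With probability tending to one, $CV(\lambda)<CV(0)$ throughout that interval, and then $\hat\lambda_{LCV}<\varepsilon$. $\square$

### 7.3 Proof of Proposition 5.1

*Proof.* Define $u_x$ and $v_x$ with $L$ in place of $l$, and write $|\lambda|=\sum_s\lambda_s$. Applying Equation (2) to each factor of $L$ gives

$$
u_x(\hat\lambda)=\sum_s\hat\lambda_s\sum_{z\in\mathcal D:\ z=x\pm e_s}\left(\frac{p(z)}{p(x)}-1\right)+|\hat\lambda|\,o_p(1).
$$

Multiply by $-p(x)^2$, sum over $x$, and combine the terms $(x,z)$ and $(z,x)$. The result is

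$$
-\sum_xp(x)^2u_x(\hat\lambda)=\sum_s\hat\lambda_sE_s+|\hat\lambda|\,o_p(1),\qquad E_s=\sum_{x:\ x+e_s\in\mathcal D}\bigl(p(x+e_s)-p(x)\bigr)^2 .
$$

Every $E_s$ is positive by assumption, and the left side is $(|\hat\lambda|/n)^{1/2}O_p(1)$ by Lemma 7.1(ii). Thus $|\hat\lambda|=(|\hat\lambda|/n)^{1/2}O_p(1)$, that is, $|\hat\lambda|=O_p(n^{-1})$. $\square$

### 7.4 A Lemma for the Supplementary Results

**Lemma 7.1.** *(i) In the univariate case, there is a random variable $R_n=O_p(n^{-1/2})$ such that $|u_x(\lambda)-\beta_x(\lambda)|\le\lambda R_n$ for all $x\in\mathcal D$ and $\lambda\in[0,1]$.*

*(ii) In both the univariate and multivariate cases, if $CV(\hat\lambda)\ge CV(0)$ and $\hat\lambda=o_p(1)$, then $u_x(\hat\lambda)=(|\hat\lambda|/n)^{1/2}O_p(1)$ for every $x$.*

*Proof.* (i) From the definitions,

$$
u_x(\lambda)-\beta_x(\lambda)=\sum_{z\ne x}\left(\frac{N_z}{N_x-1}-\frac{p(z)}{p(x)}\right)l(z,x,\lambda).
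$$

Each kernel weight in this sum lies in $[0,\lambda]$. Each bracket is free of $\lambda$, and is $O_p(n^{-1/2})$ because $N_x/n=p(x)+O_p(n^{-1/2})$ by Chebyshev's inequality.

(ii) The product kernel also satisfies Equation (1), has a positive diagonal, and reduces to $\mathbf 1(z=x)$ at $\lambda=0$. Equation (5) therefore holds in both cases. Every off-diagonal kernel weight is at most $|\lambda|$, so $u_x(\hat\lambda)$ and $v_x(\hat\lambda)$ are both $|\hat\lambda|O_p(1)=o_p(1)$. Since $\phi(u)\ge u^2/4$ near zero, Equation (5) gives, with probability tending to one,

$$
\frac14\sum_xN_x\,u_x(\hat\lambda)^2\le\sum_xv_x(\hat\lambda)=|\hat\lambda|\,O_p(1).
$$

The claim follows from $n/N_x=O_p(1)$. $\square$
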